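# Absorbing Discrete Diffusion Can Sample Automata and Grammars in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The network of an absorbing diffusion model predicts masked tokens from visible ones. We ask how many sequential rounds of calls to this network are needed to generate $d$ tokens. Known guarantees are $\tilde O(\sqrt d)$ in general, or scale with total or dual total correlation, and both of these can be linear in $d$ for a Markov chain. We prove that polylogarithmically many rounds suffice for the classical models of language, with black-box access to the exact conditionals.

Our first sampler is exact, has no tuning parameters and makes at most $d$ queries per round. Its expected number of rounds is $O((B+\log d)\log^4 d)$, where $B$ is the expected maximum, over positions, of the pointwise mutual information between past and future. For any source with $m\ge1$ bits of memory, including every hidden Markov model with $2^m$ states, it needs $O(m\log^4 d)$ rounds. Our second sampler draws from any probabilistic context-free grammar to total variation error $\varepsilon$ in $O(\log d)$ rounds of polynomially many queries, without knowing the grammar. It extends to mildly context-sensitive grammars of fixed fan-out.

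## 1 Introduction

A left-to-right language model writes $d$ tokens in $d$ sequential evaluations. Batching does not remove this cost. With next-token queries alone, $\tilde\Omega(d)$ rounds of polynomially many queries are needed even for a point mass (Anari et al., 2024).

Absorbing diffusion models (Austin et al., 2021; Lou et al., 2024) can fill many positions at once, and speed is a main reason for studying them. Ou et al. (2025) showed that their score equals a known scalar times a conditional distribution of the clean data. The resulting model, RADD, needs no time input and saves function evaluations by caching. This turns the promise of speed into a precise question. *Given these conditionals as a black box, how many sequential rounds does it take to generate structured text?*

The existing answers are polynomial in $d$ even for simple models of language. The standard diffusion sampler needs $\Omega(d)$ steps on some hidden Markov models (Feng et al., 2025). Tuned schedules need a number of steps that scales with the total or dual total correlation (S. Chen et al., 2025; Lavenant and Zanella, 2025). These quantities add up local dependence over the whole sequence. For $d/2$ independent fair bits, each written twice in a row, both equal $(d/2)\log2$. Speculative samplers achieve $\tilde O(\sqrt d)$ rounds for every distribution (Anari et al., 2025).

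We show that local dependence need not be paid for sequentially. It is enough to pay for the information that crosses *one* position, which is at most one bit in the example above. Our sampler builds short drafts everywhere and merges them along a binary tree. A merge may discard tokens, but it is likely to do so only when the tokens on their left carry information about the future. That information is then used up.

Nested syntax can carry a linear amount of information across a position, as palindromes do. We treat it with a second sampler, which keeps drafts for all candidate constituents and never has to decide on a parse in advance.

Our contributions are as follows.

- **Parallel decoding without factorization error.** For any network, our first sampler has the law of one-token-at-a-time decoding in an adaptive order (Theorem 1).
- **Rounds controlled by past–future information.** The number of rounds is this information times a polylogarithm of $d$ (Theorem 2). The bound tolerates inconsistent conditionals with small error (Theorem 3).
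- **Logarithmic depth for grammars.** Context-free sources, and their extensions of fixed fan-out, can be sampled in $O(\log d)$ rounds with polynomial work (Theorem 4).

## 2 Background

### 2.1 Absorbing diffusion and any-order decoding

Let $p$ be a distribution on $[N]^d$ and let $X\sim p$. Logarithms are natural. We assume $d=2^h\ge2$. Otherwise we append constant tokens, and the constants below leave room for this.

A *partial assignment* $\sigma$ gives tokens to some positions and leaves the others masked. Juxtaposition denotes union. We write $p(\sigma)$ for the probability that $X$ agrees with $\sigma$, and $p_i(\cdot\mid\sigma)$ for the conditional law of $X^i$.

A *network* $q$ returns a distribution $q_i(\cdot\mid\sigma)$ for each $\sigma$ and each masked $i$. It is *exact* if $q_i(\cdot\mid\sigma)=p_i(\cdot\mid\sigma)$ whenever $p(\sigma)>0$. By Theorem 1 of Ou et al. (2025), an exact network is equivalent to the exact score of absorbing diffusion. For an ordered list $W$ of position–token pairs, $q(W\mid\sigma)$ is the product of the successive conditionals.

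A *policy* is a decision tree which, given the list revealed so far, names a new position or halts. A randomized policy first draws an independent seed that selects a tree. We can run a policy *with $q$*, drawing each token from the network, or *on $X$*, reading each token from $X$. For a fixed seed, the possible outputs partition $[N]^d$ into subcubes. Hence, given the seed and the output $W$, the law of $X$ is $p(\cdot\mid W)$. If $q$ is exact, the two kinds of run have the same law.

### 2.2 Rounds and passes

A *query* asks for one vector $q_i(\cdot\mid\sigma)$. A *round* is a batch of simultaneous queries, as in Anari et al. (2024; 2025). A *pass* is a round with at most one query for each position.

For the RADD architecture, a pass is one batch of at most $d$ evaluations. In our passes, each position sees the committed tokens and the earlier draft tokens of its own block. A two-stream any-order network (Yang et al., 2019; Guo and Ermon, 2025) can compute such a pass in one evaluation, using a block-causal attention mask.

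### 2.3 Measures of dependence

For a cut $t\in\{0,\dots,d-1\}$, define

$$\iota_t(x)=\log\frac{p(x)}{p(x^{\le t})\,p(x^{>t})},\qquad I(p)=\max_t\mathbb E\,\iota_t(X),\qquad B(p)=\mathbb E\max_t\iota_t(X).$$

Thus $I(p)$ is the largest mutual information between past and future, and $B(p)\ge I(p)$ takes the maximum inside the expectation.

The *cut rank* $r(p)$ is the largest rank of $p$ viewed as a matrix with rows $x^{\le t}$ and columns $x^{>t}$. The total and dual total correlations are

$$\mathrm{TC}(p)=\sum_iH(X^i)-H(X),\qquad \mathrm{DTC}(p)=H(X)-\sum_iH(X^i\mid X^{-i}).$$

## 3 Sampling in polylogarithmically many rounds

Section 3.1 defines the first sampler and Section 3.2 bounds its cost. Section 3.3 treats grammars.

### 3.1 Merging drafts without factorization error

The *sweep sampler* starts with every position masked and repeats Algorithm 1 until none is. A *draft* for a dyadic block is a list of proposed tokens at some of its masked positions, ordered from left to right.

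**Algorithm 1 (one sweep from the committed assignment $\sigma$).**

1. Each masked position $i$ draws a token from $q_i(\cdot\mid\sigma)$. This is the draft of $\{i\}$. Committed positions have empty drafts.
2. For $\ell=1,\dots,h$, process all dyadic blocks of length $2^\ell$ in parallel. If the left and right halves have drafts $D$ and $D'$, the block gets the draft $\mathrm{Merge}(D,D')$.
3. Add the draft of $[d]$ to $\sigma$.

The merge keeps the left draft and checks the right draft against it. It uses the block verification rule of Sun et al. (2025).

**Algorithm 2 ($\mathrm{Merge}(D,D')$, where $D'=((i_1,y_1),\dots,(i_m,y_m))$).**

1. Let $Q_j=q_{i_j}(\cdot\mid\sigma D'_{<j})$ and $P_j=q_{i_j}(\cdot\mid\sigma DD'_{<j})$. Set $w_0=1$ and
$$w_j=\min\Big\{1,\frac{w_{j-1}P_j(y_j)}{Q_j(y_j)}\Big\},\qquad e_j(v)=\big(w_{j-1}P_j(v)-Q_j(v)\big)_+,\qquad |e_j|=\sum_ve_j(v).$$
2. With probability $w_m$, return $DD'$.
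3. Otherwise perform tests $j=m,m-1,\dots,1$. Test $j$ succeeds with probability $|e_j|/(|e_j|+1-w_{j-1})$. At the first success, draw $v\sim e_j/|e_j|$ and return $DD'_{<j}(i_j,v)$.

The vectors $Q_j$ are known from earlier levels, and all the $P_j$ of one level form one pass. A sweep therefore costs $h+1$ passes. It always commits the leftmost masked position.

**Theorem 1** (No factorization error, proof in Appendix A). *For every network $q$, the committed tokens, together with their grouping into sweeps, have the law of a randomized policy run with $q$. If $q$ is exact, the output has law exactly $p$.*

Learned conditionals generally disagree across orders, as Ou et al. (2025) point out. The first statement does not require them to agree.

### 3.2 Bounding the passes by past–future information

Define

$$\beta(p)=\min\{B(p)+\log d,\ \log r(p),\ \mathrm{TC}(p),\ \mathrm{DTC}(p)\}.$$

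**Theorem 2** (Number of passes, proof in Appendix B). *Let $q$ be exact for $p$.*

*(a) The sweep sampler finishes in $O\big((1+\beta(p))\log^4d\big)$ passes in expectation.*

*(b) Each fixed position is committed within $O\big((1+I(p))\log^3d\big)$ passes in expectation.*

*The constants are absolute. In particular, they do not depend on $N$.*

The proof has three steps. First, the conditional mutual information across a cut never increases in expectation as tokens are committed. Second, a position can be dropped only by the at most $h$ merges in which it lies in the right half. The probability of this is controlled by the information that the sweep uses up at the corresponding cuts. Third, it follows that each position waits only for its own $h$ cuts. Dependence elsewhere in the sequence is resolved during the same sweeps.

**Theorem 3** (Learned networks, proof in Appendix B). *Suppose that $\mathrm{KL}(p_i(\cdot\mid\sigma)\,\|\,q_i(\cdot\mid\sigma))\le\eta$ for all masked $i$ whenever $p(\sigma)>0$.*

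*(a) Let $d\eta\le\varepsilon^2$ with $0<\varepsilon\le1/200$. The output is within $\varepsilon$ of $p$ in total variation. For every $a\ge1$, the number of passes exceeds $a$ times the bound in Theorem 2(a) with probability at most $1/a+\varepsilon$.*

*(b) Let $\eta$ be arbitrary and let $p$ have full support. Running the sampler on consecutive windows, of a length determined by $\eta$, takes $O\big((1+d\eta)(1+\log r(p))\log^4d\big)$ passes in expectation.*

### 3.3 Sampling grammars without knowing the parse

A *derivation* of fan-out $f$ with $r$ labels is a binary tree whose leaves are the $d$ positions. Each node has a label in $[r]$ and each leaf has a token. The positions below a node form its *scope*, which must be a union of at most $f$ intervals. The scope and label of a node form its *item*.

The weight of a derivation is a product of nonnegative factors, one for each node. The factor of an internal node depends on its item and those of its children. The factor of a leaf depends on its item and its token. A *grammar source* is the law of the tokens of a derivation drawn in proportion to its weight.

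A probabilistic context-free grammar in Chomsky normal form, conditioned on length $d$, is a grammar source with $f=1$. Larger $f$ covers binary linear context-free rewriting systems in the analogous normal form, a standard mildly context-sensitive formalism (Vijay-Shanker et al., 1987). Ambiguity and depth are unrestricted.

**Theorem 4** (Grammar sources, proof in Appendix C). *There is a sampler with the following guarantee. Given $f$, $r$, $\varepsilon\in(0,1)$ and an exact network for a grammar source $p$, it outputs a sample within $\varepsilon$ of $p$ in total variation. It uses $O(\log d)$ rounds and $(d^fr/\varepsilon)^{O(1)}$ queries. Its remaining arithmetic is polynomial in this number and in $N$.*

We describe the sampler in a more general setting. Fix $K\ge1$ and a family $\mathcal F$ of nonempty sets of positions that contains $[d]$ and all singletons. For $A\in\mathcal F$, an *admissible split* of an assignment $x^A$ is a partition of $A$ into $L,R\in\mathcal F$ such that

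$$0<p(x^A)\le K\,p(x^L)\,p(x^R).$$

A single token of positive probability has *height* $0$. The height of a larger assignment is the minimum of $1+\max\{\mathrm{ht}(x^L),\mathrm{ht}(x^R)\}$ over admissible splits, or $\infty$ if there is none. Its *canonical split* is the first minimizer in a fixed order.

**Algorithm 3 (chart sampler, with parameters $M\ge K$ and $T$).**

1. For each position $i$, draw $M$ independent tokens from $p_i$. Each is a *particle* with scope $\{i\}$.
2. For $j=1,\dots,T$, consider all unordered pairs of existing particles $u,v$ with disjoint scopes $L,R$ and $L\cup R\in\mathcal F$. If $uv$ has height $j$ and canonical split $\{L,R\}$, add the particle $uv$ independently with probability $p(uv)/(M\,p(u)\,p(v))$. Old particles are kept.
3. Output a uniformly chosen particle with scope $[d]$, or an arbitrary sequence if there is none.

Each value of $j$ takes one round. Indeed, the chain rule gives the probabilities of all restrictions of $uv$ to members of $\mathcal F$ from at most $d|\mathcal F|$ simultaneous queries. Dynamic programming then gives the height and the canonical split.

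**Proposition 1** (Chart sampler, proof in Appendix C.1). *Suppose $\Pr(\mathrm{ht}(X)\le T)\ge1-\varepsilon$, where $0<\varepsilon<1$. Let $F=|\mathcal F|$ and $M=\lceil8dKF^3/\varepsilon^3\rceil$. Abort Algorithm 3, with an arbitrary output, if it creates more than $MF/\varepsilon$ particles. Then its output is within $7\varepsilon$ of $p$ in total variation.*

The tree that witnesses small height may differ from one sequence to the next. Appendix C.2 obtains it by balancing the hidden derivation.

## 4 Consequences and comparison

### 4.1 Sources with bounded memory

Suppose that at every cut, past and future are independent given a state with at most $r$ values. Then $r(p)\le r$. This covers hidden Markov models, $n$-gram models, and recurrent or state-space generators with an $m$-bit state, for which $r=2^m$. Theorem 2 uses only $d$ queries per round even when the state space is far too large to enumerate.

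Conditioning on a prompt at arbitrary positions preserves both the rank bound and the class of grammar sources. The results therefore also apply to infilling.

**Table 1: Rounds with black-box access to exact conditionals.** Earlier bounds are the best that we know in this model.

| Source | Earlier bound | This paper | Queries per round |
|---|---|---|---|
| Hidden Markov model, $r\ge2$ states | $\tilde O(\sqrt d)$ | $O(\log r\,\log^4d)$, exact | $d$ |
| Past–future information $B$ | $\tilde O(\sqrt d)$ | $O((B+\log d)\log^4d)$, exact | $d$ |
| Grammar, $r$ labels, fixed fan-out | $\tilde O(\sqrt d)$ | $O(\log d)$, error $\varepsilon$ | $\mathrm{poly}(d,r,1/\varepsilon)$ |

A point mass has cut rank one and is a grammar source. On both classes, any-order conditionals thus give an exponential saving in rounds over next-token conditionals.

Polynomial dependence on the information is necessary. Anari et al. (2024, Theorem 4) show that sampling arbitrary distributions on $\{0,1\}^m$ with polynomially many queries takes $\tilde\Omega(m^{1/3})$ rounds. Padding their instances with constants to any length $d=\mathrm{poly}(m)$ keeps $B$ and $\log r$ at most $m$.

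### 4.2 Making an unmasking schedule exact

**Corollary 1** (Proof in Appendix D). *Let $q$ be exact, and let $S_1,\dots,S_n$ be a random partition of the positions, independent of the tokens. Let $E$ be the expected divergence $\mathrm{KL}(p\|\hat p_S)$, where $\hat p_S$ unmasks these sets in turn using products of conditionals. Running the sweep sampler on each set in turn gives an exact sample in $O((n+E)\log^4d)$ expected passes.*

The uniform $n$-step schedule has $E\le d\log N/n$. This gives $O(\sqrt{d\log N}\log^4d)$ passes for every distribution, and recovers the bound of Anari et al. (2025) up to one logarithm.

## 5 Related work

**Factorized unmasking.** Li and Cai (2025), S. Chen et al. (2025), Lavenant and Zanella (2025), Dmitriev et al. (2026) and Zhao and Cai (2026) bound the error of parallel unmasking through TC, DTC and related quantities. Their samplers use one ordinary evaluation per step, which is cheaper than a pass for the RADD architecture. For fully observed Markov chains, revealing midpoints first gives logarithmic depth, but this argument fails when the state is hidden. Structured targets are studied by Bansal et al. (2026), Wen et al. (2026) and Kawata et al. (2026). Chen and Wang (2026) prove a nearly linear query lower bound for masked diffusion with approximate scores.

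**Speculative sampling.** Drafting and verification come from speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023). Anari et al. (2024) and Guo and Ermon (2025) let an any-order model draft for itself. The closest work to Theorem 2 is Anari et al. (2025), who showed the value of verifying whole sequences. Algorithm 2 is due to Sun et al. (2025), and we reprove its correctness in the form that we need. Information potentials go back to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our additions are the recursive merging of truncated drafts and the charging of each position to its own cuts.

**Divide and conquer.** Algorithm 3 builds on divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Corenflos et al., 2022), where the tree is fixed in advance. Balancing a derivation is a classical device in parsing (Lewis et al., 1965; Ruzzo, 1980), where the grammar is given. In Theorem 4 neither the tree nor the grammar is available.

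## 6 Conclusion

The conditionals that absorbing diffusion is trained to learn suffice to sample finite-state and context-free sources in polylogarithmically many rounds. For a general source, the number of rounds is at most the past–future information $B$, up to logarithmic terms and factors.

**Limitations.** Our bounds concern sequential depth, the constants are large, and we report no experiments. The optimal exponent of $B$ lies between $1/3$ and $1$, and we do not determine it. Past–future information in natural language appears to grow as a power of the length (Hilberg, 1990; Z. Chen et al., 2025). Theorem 2 improves on $\sqrt d$ only if that power is below $1/2$. Theorem 3 assumes accuracy on every context, which is stronger than small training loss. Theorem 4 assumes an exact network and uses a polynomial of high degree.

## A Proof of Theorem 1

We first describe a merge as a stopping rule, and then apply this description recursively.

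**Lemma 1** (Block verification as a stopping rule). *Fix a decision tree with two families of next-token distributions, $P$ and $Q$. If $D'$ is a run with $Q$, the list appended by Algorithm 2 has the following law. Draw $\tau\sim\mathrm{Exp}(1)$, run the tree with $P$, and halt early just after the first token at which the current list $W$ satisfies $\log(P(W)/Q(W))>\tau$. A ratio with denominator zero counts as $+\infty$.*

*Proof.* Given the prefix $y_{\le j}$, we claim that step 2 and all tests with index above $j$ fail with probability $1-w_j$. At a leaf of the tree, this is step 2.

Suppose the claim holds at the children of $y_{<j}$. Given $y_{<j}$, test $j$ is then reached with probability

$$\sum_v\big(Q_j(v)-w_{j-1}P_j(v)\big)_+=1-w_{j-1}+|e_j|.$$

So the test is reached and succeeds with probability $|e_j|$. It is reached and fails with probability $1-w_{j-1}$. This proves the claim. It also shows that a test with denominator zero is almost surely not reached, and that the procedure returns, since $w_0=1$.

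Consequently, step 2 returns a complete path $y$ with probability $Q(y)w_m$. Test $j$ returns $(y_{<j},v)$ with probability $Q(y_{<j})e_j(v)$.

In the stopped run, the threshold is not exceeded along $y_{\le j}$ with probability $a_j=\min_{0\le l\le j}Q(y_{\le l})/P(y_{\le l})$. Both $P(y_{\le j})a_j$ and $Q(y_{\le j})w_j$ satisfy the recursion

$$z_0=1,\qquad z_j=\min\{Q(y_{\le j}),\ z_{j-1}P_j(y_j)\},$$

where each is zero on prefixes that its distribution does not reach. They are therefore equal, which matches the probabilities of complete paths. The threshold is first exceeded at $(y_{<j},v)$ with probability

$$\big(z_{j-1}P_j(v)-Q(y_{<j})Q_j(v)\big)_+=Q(y_{<j})e_j(v).\qquad\square$$

Fix $\sigma$, and give each dyadic block $A$ an independent threshold $\tau_A\sim\mathrm{Exp}(1)$. These thresholds form the seed of the following policies.

- The policy $\pi_{\{i\}}$ reveals $i$ if it is masked.
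- If $A$ has halves $L$ and $R$, then $\pi_A$ first runs $\pi_L$ and obtains a list $D$. It then runs $\pi_R$, whose decisions use only $\sigma$, its own thresholds and the tokens in $R$. It halts early as soon as the list $W$ revealed in $R$ satisfies

$$\log\frac{q(W\mid\sigma D)}{q(W\mid\sigma)}>\tau_A.\tag{1}$$

When (1) occurs, we say that $A$ *fires*. Each $\pi_A$ reveals positions in increasing order.

By induction, the draft of $A$ has the law of $\pi_A$ run with $q$ from $\sigma$. Indeed, the drafts of the two halves are independent, and the right draft is a mixture over seeds of runs of fixed trees. We apply Lemma 1 for each left draft and each such seed.

Taking $A=[d]$ and concatenating the sweeps gives a randomized policy that reveals every position. If $q$ is exact, its run has the same law as its run on $X$, which outputs $X$. $\square$

## B Proof of Theorems 2 and 3

We analyze the *ideal run*, in which the policy of Appendix A is run on $X\sim p$. The rule (1) still uses $q$. Until the last paragraph of this appendix, we assume the hypothesis of Theorem 3(a). It includes exact networks, with $\eta=0$.

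### B.1 A maximal inequality

**Lemma 2.** *Let $P,Q$ be distributions on a finite set, and fix a refining sequence of partitions. Let $C_n(x)$ be the cell of $x$ in the $n$-th partition, and let $G(x)=\max_n|\log(P(C_n(x))/Q(C_n(x)))|$. Then*

$$\mathbb E_P\min\{1,G\}\le7\sqrt{\mathrm{KL}(P\|Q)}.$$

*Proof.* Under $(P+Q)/2$, the sequence $f_n=\frac{P(C_n)-Q(C_n)}{P(C_n)+Q(C_n)}$ is a martingale. Its second moments are at most

$$\frac12\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}\le\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le\mathrm{KL}(P\|Q).$$

Doob's $L^2$ inequality and $P\le2\cdot(P+Q)/2$ give $\mathbb E_P\max_nf_n^2\le8\,\mathrm{KL}(P\|Q)$. Moreover,

$$\max_n|f_n|=\tanh(G/2)\ge\tanh(1/2)\min\{1,G\}.$$

The claim follows from Cauchy–Schwarz and $\sqrt8/\tanh(1/2)<7$. $\square$

### B.2 The information used up by a sweep

For a fixed $\sigma$ with $p(\sigma)>0$, let $\Phi_t(\sigma)$ be the mutual information between $X^{\le t}$ and $X^{>t}$ under $p(\cdot\mid\sigma)$. Put $\Phi(\sigma)=\max_t\Phi_t(\sigma)$.

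In one ideal sweep from $\sigma$, let $Z_t$ be the list revealed at positions up to $t$. Let $\sigma'$ be the state after the sweep, and define

$$\delta_t(\sigma)=\mathbb E\,\mathrm{KL}\big(p(X^{>t}\mid\sigma Z_t)\,\big\|\,p(X^{>t}\mid\sigma)\big).$$

**Lemma 3.** $\mathbb E\,\Phi_t(\sigma')\le\Phi_t(\sigma)-\delta_t(\sigma)$.

*Proof.* Fix the seed. Positions are revealed in increasing order, so $Z_t$ is the output of a policy that reads only $X^{\le t}$. The chain rule, averaged over the seed, gives $\Phi_t(\sigma)=\delta_t(\sigma)+\mathbb E\,\Phi_t(\sigma Z_t)$. Each later reveal of a position $s>t$ lowers the expected value of $\Phi_t$ by the current conditional mutual information between $X^s$ and $X^{\le t}$, which is nonnegative. $\square$

**Lemma 4.** *If $\sigma$ is the output of any randomized policy run on $X$, then $\mathbb E\,\Phi(\sigma)\le\beta(p)$.*

*Proof.* We fix the seed and prove the four bounds.

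*Past–future information.* Mutual information is at most the divergence from any product of a law for the past and a law for the future. Using $p(X^{\le t}\mid\sigma^{\le t})\otimes p(X^{>t}\mid\sigma^{>t})$ gives

$$\Phi_t(\sigma)\le\mathbb E[\iota_t(X)\mid\sigma]+\log U_t,\qquad U_t=\frac{p(\sigma^{\le t})\,p(\sigma^{>t})}{p(\sigma)}.$$

The outputs of the policy partition $[N]^d$, so $\mathbb E\,U_t\le1$. Hence $\mathbb E\max_t\log U_t\le\log\sum_t\mathbb E\,U_t\le\log d$. This proves $\mathbb E\,\Phi(\sigma)\le B(p)+\log d$.

*Rank.* Let a joint law $\mu(a,b)$ have rank at most $r$. The matrix $\mu(a,b)/\sqrt{\mu(a)\mu(b)}$, restricted to nonzero rows and columns, has operator norm at most one by Cauchy–Schwarz. By Jensen's inequality, the mutual information is at most

$$\log\sum_{a,b}\frac{\mu(a,b)^2}{\mu(a)\mu(b)}\le\log r.$$

Conditioning on $\sigma$ selects and rescales a submatrix. Thus $\Phi(\sigma)\le\log r(p)$ for every $\sigma$.

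*TC and DTC.* The mutual information across a cut equals both $H(X^{\le t})+H(X^{>t})-H(X)$ and $H(X)-H(X^{\le t}\mid X^{>t})-H(X^{>t}\mid X^{\le t})$. It is therefore at most TC and at most DTC. Revealing $X^s$ lowers the expected TC by $\sum_{i\ne s}I(X^i;X^s)$ and the expected DTC by $I(X^s;X^{-s})$. Induction along the policy finishes the proof. $\square$

### B.3 The probability of skipping a position

Fix a position $i$. Let $A_1\supset\dots\supset A_m$ be the dyadic blocks that contain $i$ in their right half, so that $m\le h$. Write $L_j,R_j$ for their halves. The left halves tile the positions before $i$:

$$L_j=(t_{j-1},t_j],\qquad0=t_0<t_1<\dots<t_m=i-1.$$

**Lemma 5.** *If $i$ is masked in $\sigma$, then one ideal sweep leaves it masked with probability at most*

$$21\sum_{j=1}^m\sqrt{\delta_{t_j}(\sigma)}+34\sqrt{d\eta}.$$

*Proof.* We suppress the conditioning on $\sigma$ in both $p$ and $q$. Let $D_j$ be the output of $\pi_{L_j}$ on $X$, whether or not the sweep reaches $L_j$. Put $Y_j=D_1\cdots D_j$. These lists do not depend on $\tau_{A_1},\dots,\tau_{A_m}$.

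The sweep follows $Y_m$ until one of $A_1,\dots,A_m$ fires. If none fires at a token of $Y_m$, it reveals $i$.

Let $E_j$ be the event that none of these blocks fires at a token of $Y_j$. It is determined by $Y_j$ and $\tau_{A_1},\dots,\tau_{A_{j-1}}$. We have $E_j\subseteq E_{j-1}$, and $Z_{t_j}=Y_j$ on $E_j$.

In the quantities indexed by $j$ below, $W$ ranges over the prefixes of $D_{j+1}\cdots D_m$, including the empty one. Put

$$\Lambda_j=\max_W\log\frac{q(W\mid D_j)}{q(W)}\ge0.$$

If $A_j$ is a first block to fire before $i$, then $E_j$ holds and $\tau_{A_j}<\Lambda_j$. The threshold $\tau_{A_j}$ is independent of $(\mathbf 1_{E_j},\Lambda_j)$. Hence

$$\Pr(i\text{ stays masked})\le\sum_j\mathbb E\big[\mathbf 1_{E_j}\min\{1,\Lambda_j\}\big].\tag{2}$$

Define $g_j(W)=\log(p(W\mid Y_j)/p(W))$ and $G_j=\max_W|g_j(W)|$, so that $G_0=0$. The chain rule gives

$$\log\frac{p(W\mid D_j)}{p(W)}=g_j(W)-g_{j-1}(D_jW)+g_{j-1}(D_j).$$

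It follows that

$$\Lambda_j\le G_j+2G_{j-1}+G'_j+G''_j,\tag{3}$$

where

$$G'_j=\max_W\Big|\log\frac{p(W\mid D_j)}{q(W\mid D_j)}\Big|,\qquad G''_j=\max_W\Big|\log\frac{p(W)}{q(W)}\Big|.$$

To bound $G_j$, condition on all thresholds and on $Y_j$. This determines $E_j$, and $X^{>t_j}$ then has law $p(\cdot\mid Y_j)$. The prefixes $W$ define a refining sequence of partitions of the values of $X^{>t_j}$. Lemma 2 applies, with the unconditioned law of $X^{>t_j}$ as $Q$. Since $Y_j=Z_{t_j}$ on $E_j$, Jensen's inequality gives

$$\mathbb E\big[\mathbf 1_{E_j}\min\{1,G_j\}\big]\le7\sqrt{\delta_{t_j}(\sigma)}.\tag{4}$$

To bound $G'_j$, condition instead on the thresholds and $D_j$. The list $D_{j+1}\cdots D_m$ is the output of a policy and has at most $|R_j|$ tokens. Its laws under $p(\cdot\mid D_j)$ and $q(\cdot\mid D_j)$ therefore have divergence at most $\eta|R_j|$. Lemma 2 gives $\mathbb E\min\{1,G'_j\}\le7\sqrt{\eta|R_j|}$. Conditioning only on the thresholds gives the same bound for $G''_j$.

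The sizes $|R_j|$ are distinct powers of two, each at most $d/2$. So these error terms total at most $14\sqrt{d\eta}\sum_{l\ge1}2^{-l/2}\le34\sqrt{d\eta}$. Substitute (3) and (4) into (2), using $E_j\subseteq E_{j-1}$ for the term $G_{j-1}$. $\square$

### B.4 Counting sweeps

Write $\Delta=\sum_j\delta_{t_j}(\sigma)$. We have $34\sqrt{d\eta}\le1/4$ and

$$21\sum_j\sqrt{\delta_{t_j}(\sigma)}\le21\sqrt{h\Delta}\le\tfrac14+441\,h\Delta.$$

Whenever $i$ is masked at the start of a sweep, Lemma 5 therefore gives$$1\le2\Pr(i\text{ is revealed in this sweep}\mid\sigma)+882\,h\Delta.$$

Start from any state $\sigma_0$, and let $T_i$ be the number of sweeps until $i$ is revealed. Sum the inequality over these sweeps and take expectations. Position $i$ is revealed once. By Lemma 3, the expected sum of $\delta_t$ over all sweeps is at most $\Phi_t(\sigma_0)$. Thus

$$\mathbb E\,T_i\le2+882\,h^2\,\Phi(\sigma_0).\tag{5}$$

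Now divide the ideal run into epochs. An epoch that starts at $\sigma$ lasts $\lceil4+1764h^2\Phi(\sigma)\rceil$ sweeps. By (5) and Markov's inequality, each masked position survives an epoch with conditional probability at most $1/2$.

After $h$ epochs, the expected number of masked positions is at most $d2^{-h}=1$. Each further sweep reveals at least one of them. The state at the start of an epoch is the output of a randomized policy, so Lemma 4 bounds the expected length of the epoch. Altogether,

$$\mathbb E[\text{number of sweeps}]\le h\big(5+1764h^2\beta(p)\big)+1.\tag{6}$$

**Theorem 2.** For an exact network, the actual and ideal runs have the same law. Multiply (6) by $h+1$ for part (a). For part (b), use (5) with $\Phi(\emptyset)=I(p)$.

**Theorem 3(a).** By Theorem 1, the two runs use the same randomized policy and differ only in how the $d$ tokens are drawn. The divergence of the ideal run from the actual run is at most $d\eta\le\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$. The claim on passes follows from (6) and Markov's inequality.

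**Theorem 3(b).** Use windows of length $w$, the largest power of two that is at most $\min\{d,\max\{1,1/(200^2\eta)\}\}$. There are $O(1+d\eta)$ windows. If $w=1$, each takes one pass.

Otherwise, consider any state reached inside a window. By full support, the conditional law of the window is defined. Its cut rank is at most $r(p)$, since conditioning and marginalizing do not increase rank. Part (a), with $\varepsilon=1/200$ and $a=4$, shows that the window finishes within $O((1+\log r(p))\log^4d)$ further passes with probability above $1/2$. This holds from every state, so the expected cost of a window has the same order. $\square$

## C Proof of Theorem 4

### C.1 Proof of Proposition 1

We compute the expected number of particles of each value and then show that their total is concentrated. For an assignment $x$ of finite height, let $\mathcal T(x)$ be the tree of iterated canonical splits. The subtree below a node $A$ depends only on $x^A$. Until the last step, we ignore the abort.

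**Step 1: first moments.** A particle with scope $A$ is specified by its value $x^A$ and a vector $a\in[M]^A$ recording which initial draws it uses. The coin that creates it can be indexed by $(A,a)$. This is because $a$ and the initial draws determine its value and hence its canonical split.

Suppose $\mathrm{ht}(x^A)\le T$. The particle $(x^A,a)$ exists exactly when its $|A|$ initial draws have the right values and the $|A|-1$ coins in its tree succeed. The probabilities telescope:

$$\Pr\big((x^A,a)\text{ exists}\big)=p(x^A)\,M^{1-|A|}.\tag{7}$$

So the expected number of particles with value $x^A$ is $Mp(x^A)$. The expected total number is at most $MF$, and the abort has probability at most $\varepsilon$.

**Step 2: dependence among subtrees.** Put $\Gamma=2KF^3/\varepsilon$. Call $x\in[N]^d$ *typical* if $\mathrm{ht}(x)\le T$ and, for all $k\ge1$ and all disjoint nodes $A_1,\dots,A_k$ of $\mathcal T(x)$ with union $U$,

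$$p(x^U)\le\Gamma^k\prod_{j=1}^kp(x^{A_j}).\tag{8}$$

We claim that $X$ is typical with probability at least $1-2\varepsilon$.

The case $k=1$ is trivial. For $k\ge2$, the nodes $A_j$ have exactly $k-1$ distinct pairwise lowest common ancestors $C_1,\dots,C_{k-1}$. Let $C_1$ be the highest, and let $L_b,R_b$ be the children of $C_b$. Call the list of sets $A_j,L_b,R_b$ a *skeleton*. Over all possible trees, there are at most $F^{3k}$ skeletons with this value of $k$.

Fix a skeleton. For each set $S$ among the $L_b$ and $R_b$, let $S^\downarrow$ be the largest of the sets $A_j$ and $C_{b'}$ contained in $S$. Define

$$\rho(x^{C_1})=p(x^U)\prod_Sp\big(x^{S\setminus S^\downarrow}\mid x^{S^\downarrow}\big),$$

choosing conditionals on null events arbitrarily. The set $U$ and the sets $S\setminus S^\downarrow$ partition $C_1$. We can draw $x^U$ first and then apply the conditionals from the bottom of the tree upward. Hence $\rho$ is a probability distribution.

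By Markov's inequality, $\rho(X^{C_1})/p(X^{C_1})$ exceeds $(2F^3/\varepsilon)^k$ with probability at most $(\varepsilon/(2F^3))^k$. A union bound shows that, with probability at least $1-\varepsilon$, this happens for no skeleton.

The sets $S^\downarrow$ run once through all the $A_j$ and all the $C_b$ other than $C_1$. Therefore

$$\frac{p(x^U)}{\prod_jp(x^{A_j})}=\frac{\rho(x^{C_1})}{p(x^{C_1})}\prod_{b=1}^{k-1}\frac{p(x^{C_b})}{p(x^{L_b})\,p(x^{R_b})}.$$

If the skeleton comes from $\mathcal T(x)$, each factor in the last product is at most $K$. This gives (8) and proves the claim.

**Step 3: the second moment.** Let $n_*$ be the number of particles with scope $[d]$ and typical value. Consider two potential such particles, $(x,a)$ and $(x',a')$, and put $U=\{i:a_i=a'_i\}$.

If $U$ is empty, their existence events are independent. Otherwise both can exist only if $x^U=x'^U$. In that case, call a set *shared* if it is contained in $U$ and is a node of both trees. The two trees agree below every shared node. The maximal shared nodes $A_1,\dots,A_k$ partition $U$.

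The random variables common to the two events are exactly those of the particles on $A_1,\dots,A_k$, and both events impose the same conditions on them. By (7),

$$\Pr\big((x',a')\text{ exists}\mid(x,a)\text{ exists}\big)=\frac{p(x')M^{1-d}}{\prod_j\big(p(x^{A_j})M^{1-|A_j|}\big)}.$$

Fix $(x,a)$ and $A_1,\dots,A_k$. There are at most $M^{d-|U|}$ choices of $a'$, and the compatible values $x'$ have total probability at most $p(x^U)$. The conditional probabilities thus sum to at most

$$M^{1-k}\frac{p(x^U)}{\prod_jp(x^{A_j})}\le M^{1-k}\Gamma^k.$$

There are at most $(2d)^k$ choices of $k$ nodes in $\mathcal T(x)$. Since $\mathbb E\,n_*\le M$ and $2d\Gamma/M\le\varepsilon^2/2$,

$$\operatorname{Var}(n_*)\le M^2\sum_{k\ge1}(2d\Gamma/M)^k\le\varepsilon^2M^2.$$

**Step 4: the output.** Let $n(x)$ count the particles with value $x\in[N]^d$, and let $n=\sum_xn(x)$. Steps 1 and 2 give $(1-2\varepsilon)M\le\mathbb E\,n_*\le M$ and $\mathbb E(n-n_*)\le2\varepsilon M$. With Step 3, this yields $\mathbb E|1-n/M|\le5\varepsilon$.

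The probability of selecting a particle with value $x$ is $o(x)=\mathbb E[n(x)/n;\ n>0]$. Hence

$$\sum_x|o(x)-p(x)|\le\mathbb E|1-n/M|+\sum_x\big|\mathbb E\,n(x)/M-p(x)\big|\le6\varepsilon.$$

The abort removes at most $\varepsilon$ of mass from $o$. So the output law $\hat p$ satisfies $\sum_x(p(x)-\hat p(x))_+\le7\varepsilon$. $\square$

### C.2 Grammar sources have small height

Let $\mathcal F$ consist of the nonempty unions of at most $5f$ intervals. Then $F\le(d+2)^{10f}$. The number of items is at most $\kappa=r(d+2)^{2f}$. Put

$$s=(\kappa+1)^5,\qquad K=(s/\varepsilon)^2,\qquad T=2\lceil\log_{4/3}(2d)\rceil.$$

**Proposition 2.** *For a grammar source, $\Pr(\mathrm{ht}(X)\le T)\ge1-\varepsilon$.*

*Proof.* A derivation has $2d-1$ nodes and maximum degree three. We cut it recursively into connected *pieces*, deleting one edge at a time until only single nodes remain. A *boundary edge* of a piece joins it to the rest of the derivation.

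- If a piece has $n\ge2$ nodes and at most three boundary edges, cut off a largest branch at a centroid. That branch has between $\lceil(n-1)/3\rceil$ and $n/2$ nodes. Both new pieces have at most $3n/4$ nodes and at most four boundary edges.
- If a piece has four boundary edges, view them as pendant edges. The smallest subtree containing them has two nodes of degree three. Delete an edge on the path between these nodes. Both new pieces then have three boundary edges.

At least every second cut is of the first kind, so the recursion has depth at most $T$.

The positions in a piece are those in the scope of its top node, minus the scopes of at most four other nodes. This set has at most $10f$ interval endpoints, so it is empty or belongs to $\mathcal F$. Discarding the empty sets gives a binary tree on $[d]$, of depth at most $T$, whose nodes lie in $\mathcal F$. It remains to show that its splits are admissible with high probability.

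The *signature* $c$ of a split records the items at the lower ends of the deleted edge and of the boundary edges of the piece. There are at most $s$ signatures, and each determines the two position sets $L$ and $R$. Let $E_c$ be the event that the derivation contains all the items of $c$, and suppose $w=\Pr(E_c)>0$.

The derivations in $E_c$ are obtained by choosing freely the fragments between the specified items, and the weight is a product over these fragments. Given $E_c$, the pair $(X^L,X^R)$ therefore has a product law $\mu\otimes\nu$. Also, $p(x^L)\ge w\mu(x^L)$ and $p(x^R)\ge w\nu(x^R)$. If the split is not admissible, then

$$\frac{p(X^{L\cup R})}{\mu(X^L)\,\nu(X^R)}>Kw^2.$$

The left side has conditional mean at most one. By Markov's inequality,

$$\Pr(E_c\text{ and the split is not admissible})\le\min\{w,\ 1/(Kw)\}\le K^{-1/2}.$$

A union bound over signatures gives a failure probability of at most $s/\sqrt K=\varepsilon$. $\square$

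Apply Propositions 1 and 2 with $\varepsilon/7$ in place of $\varepsilon$. The sampler uses $T+1=O(\log d)$ rounds. Each round examines $O((MF/\varepsilon)^2)$ pairs and makes at most $dF$ queries per pair. Both $F$ and $M$ are at most $(d^fr/\varepsilon)^{O(1)}$. This proves Theorem 4. $\square$

## D Proof of Corollary 1

Apply Theorem 1 and the TC bound of Theorem 2(a) to the law of $X^{S_k}$ given the tokens already committed. By the chain rule, the expected conditional total correlations sum to

$$\mathbb E\sum_k\sum_{i\in S_k}H\big(X^i\mid X^{S_1\cup\dots\cup S_{k-1}}\big)-H(X)=E.$$

This proves the corollary. $\square$

For completeness, we verify the known bound for the uniform schedule, in which each position picks its step independently and uniformly. Let $\varphi(u)=\sum_i\mathbb E\,H(X^i\mid X^{S\setminus\{i\}})$, where $S$ contains each position independently with probability $u$. This function is nonnegative and nonincreasing. The chain rule in a random order gives $H(X)=\int_0^1\varphi(u)\,du$, which is the loss identity of Ou et al. (2025, Theorem 2) for an exact network. Hence

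$$E=\frac1n\sum_{k=0}^{n-1}\varphi(k/n)-\int_0^1\varphi(u)\,du\le\frac{\varphi(0)}n\le\frac{d\log N}n.$$
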